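# STORAGE CAPACITY OF THE LINEAR ASSOCIATOR: WHAT THE CHOICE OF PROTOTYPES CAN ACHIEVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear associator with $n_I$ inputs, $n_O$ outputs and $N=n_In_O$ weights stores a pairing of $M$ input-prototypes with $M$ output-prototypes as a sum of outer products. A dot-product best match retrieves the pairing. We determine how large $M$ can be when the prototypes are designed before the pairing is known.

For a random pairing with vanishing error rate, the capacity is $(1+o(1))N/(2\ln n_O)$. Here the prototypes are real unit vectors whose means tend to zero, $n_O\to\infty$, and $n_I$ is at least a fixed power of $n_O$. The upper bound places no condition on overlaps between prototypes. For a square matrix, this capacity is twice what any weight matrix achieves with Gaussian prototypes.

If every pairing must be retrieved, the capacity is $O(\sqrt{N\max(n_I,n_O)})$ for arbitrary real prototypes. This order is attained when the dimensionalities are polynomially related. For a square matrix it is $N^{3/4}$, where the previous upper bound was $O(N)$.

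# Chapter 1. Introduction

Mumme [10] treats the linear associator as a *permutation memory*: a device that remembers which output-prototype belongs to which input-prototype. For random sign prototypes, his entropy argument limits the number of items to about $N/2$. His Section 6.2 suggests that deliberately chosen, less correlated prototypes might do better than random ones. We ask how much can be gained by choosing the prototypes, with the storage rule and the dot-product detector left unchanged.

## 1.1. Earlier Capacity Results

For Gaussian prototypes and a square matrix, Barnfield et al. [2] proved that the threshold for perfect retrieval by the best weight matrix is $N=2M\ln M$ (see also Giorlandino et al. [4]). Lee et al. [9] showed that allowing a vanishing fraction of errors does not move this threshold.

Guo et al. [5] studied designed prototypes under the outer-product rule, requiring retrieval of every permutation. For an $n\times n$ matrix they obtained a lower bound of order $n^{3/2}$ and an upper bound of order $n^2$.

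## 1.2. Overview of Results

1. **A random permutation (Theorems 1 and 2).** For unit prototypes with vanishing means, and $n_I\ge n_O^{\delta}$, the best capacity is asymptotic to $N/(2\ln n_O)$. No such design therefore reaches even the order of Mumme's bound. A square matrix retrieves $\log_2e$ bits of permutation per weight, twice the Gaussian figure. The design that attains this uses very strongly *correlated* output-prototypes.

2. **Every permutation (Theorem 3).** For arbitrary real prototypes, $M=O(\sqrt{N\max(n_I,n_O)})$. This closes the gap for best-match retrieval in [5].

## 1.3. Methods of the Investigation

Most of the work is in the upper bound for a random permutation. A rank inequality forces the interference to have a certain variance. Variance alone does not cause errors, because a designer might skew the interference so that it seldom favors a wrong prototype. We exclude this using the fact that the cubes of the entries of a Gram matrix have a nonnegative sum. A suitably chosen change of measure then turns the second and third moments into the sharp constant.

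The second-moment argument for a truncated likelihood ratio, used in Lemma 8, is a standard method of detection theory [7]. Other borrowed tools are credited where they occur.

# Chapter 2. Definitions, Identities and Notation

## 2.1. Storage and Retrieval

We abbreviate $a=n_I$ and $b=n_O$. The prototypes $f_1,\dots,f_M\in\mathbf R^a$ and $g_1,\dots,g_M\in\mathbf R^b$ are fixed first. Their means are $\bar f$ and $\bar g$. A permutation $K$ is stored as $W=\sum_m g_{K(m)}f_m^T$. The **score** of output $l$ for input $k$ is

$$S_{kl}=g_l\cdot Wf_k=\sum_m(f_k\cdot f_m)(g_l\cdot g_{K(m)}).\tag{2.1}$$

Item $k$ is **retrieved** if $S_{k,K(k)}>S_{kl}$ for all $l\ne K(k)$. The **error rate** $P_e$ is the probability that this fails when $K$ and $k$ are uniform and independent.

A sequence of prototype systems is **balanced** if all prototypes are unit vectors and $|\bar f|,|\bar g|\to0$. Put

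$$M^*=\frac{ab}{2\ln b}.$$

## 2.2. Relations Required

A square matrix $Y$ of rank at most $r$ satisfies the inequality behind Welch's bound [12]:

$$\sum_{i,j}Y_{ij}^2\ge(\operatorname{tr}Y)^2/r.\tag{2.2}$$

Any real vectors $v_i$ satisfy

$$\sum_{i,j}(v_i\cdot v_j)^3=\Big|\sum_iv_i\otimes v_i\otimes v_i\Big|^2\ge0.\tag{2.3}$$

Let $x,y\in\mathbf R^n$ each sum to zero, and let $X=\sum_i x_iy_{\kappa(i)}$ for a uniform permutation $\kappa$. Its variance is [6]

$$\sigma^2=|x|^2|y|^2/(n-1).\tag{2.4}$$

For $\sigma>0$, Bolthausen's theorem [3] gives an absolute constant $C_0$ such that

$$\sup_t|\Pr(X\le\sigma t)-\Phi(t)|\le\frac{C_0}{n\sigma^3}\sum_{i,j}|x_iy_j|^3\le\frac{C_0}{\sigma}\max_{i,j}|x_iy_j|.\tag{2.5}$$

Finally, draw the entries of any $x\in\mathbf R^n$ without replacement. Let $m_t$ be the mean of those left after $t$ draws. This is a martingale with variance at most $|x|^2/(n(n-t))$. For fixed $\eta>0$, Doob's inequality gives

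$$E\max_{t\le(1-\eta)n}|m_t-m_0|=O(|x|/n).\tag{2.6}$$

The first $t$ draws sum to $tm_0-(n-t)(m_t-m_0)$. Over the same range, their largest deviation from $tm_0$ therefore has mean $O(|x|)$.

# Chapter 3. Capacity for a Random Permutation

Throughout this chapter, $b\to\infty$ and $a\ge b^\delta$ for a fixed $\delta>0$.

**Theorem 1:** For every $\epsilon\in(0,1)$ there are real unit prototypes with $\bar f=0$, $\bar g=0$, $M\ge(1-\epsilon)M^*$ and $P_e\to0$.

**Theorem 2:** If the prototypes are balanced and $P_e\to0$, then $M\le(1+o(1))M^*$.

Theorem 2 is proved in Appendix A. We prove Theorem 1 here. The outputs will form slightly more than $b$ clusters. Interference affects the choice of cluster, but it usually has no effect on the choice within a cluster.

Fix $0<\eta<\min(\delta,1)/4$ such that $(1-3\eta)^2>(1+2\eta)(1-\epsilon/2)$. Put $R=\lceil2/\eta\rceil$ and $r=\lceil1/\delta\rceil+2$. Fix $D\ge rR/\eta$ with $D+1$ a power of two.

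## 3.1. The Input-Prototypes

Let $q$ be the largest prime not exceeding $a/D$, so that $Dq\sim a$. Let $M$ be the largest multiple of $(D+1)q$ not exceeding $(1-\epsilon/2)M^*$. Then $M\sim(1-\epsilon/2)M^*$.

We use the polynomial supports of Kautz and Singleton [8]. Choose $M/((D+1)q)$ polynomials over $\mathbf F_q$ of degree less than $r$ with zero constant term. This is possible because that number is at most $b\le q^{r-1}$. Add all $q$ constants to each of them.

Label $Dq$ input coordinates by $\{1,\dots,D\}\times\mathbf F_q$. A polynomial $\phi$ defines the support $\{(x,\phi(x)):1\le x\le D\}$. On each support place $D+1$ prototypes: the rows of a Sylvester–Hadamard matrix of order $D+1$, with its constant column deleted, divided by $\sqrt D$.

These $D+1$ unit vectors sum to zero and have mutual dot-products $-1/D$. Their outer products sum to $(D+1)/D$ times the identity on the support. Every labeled coordinate lies in $M/((D+1)q)$ supports, and two distinct supports share fewer than $r$ coordinates. Hence

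$$\sum_m(f_k\cdot f_m)^2=\frac M{Dq},\qquad|f_k\cdot f_m|\le\frac rD\le\frac\eta R\quad(m\ne k).\tag{3.1}$$

Call $m\ne k$ a **neighbor** of $k$ if $f_k\cdot f_m\ne0$. Each input has at most $T=DM/q=O(b/\ln b)$ neighbors.

## 3.2. The Output-Prototypes

Split $\mathbf R^b$ into $V=\lfloor b/\sqrt{\ln b}\rfloor$ coordinate planes and a remaining space of dimension $b'=b-2V$. In the remaining space, take $H=\lceil b^{1+\eta}\rceil$ independent uniform sign vectors $u_i$, normalized to unit length.

Split $M/2$ into $H$ nearly equal integers $n_i$. For large $b$ we have $2\le n_i\le M/H$. Put $\rho=1/b$. Cluster $i$ consists of the $2n_i$ vectors

$$\big(\pm\sqrt{1-\rho^2}\,u_i,\ \rho z\big),$$

where $z$ runs over $n_i$ equally spaced unit vectors in plane number $i\bmod V$. The output-prototypes have unit length and sum to zero. A cluster contains at most a fraction $2/H$ of them, and a plane serves at most a fraction $4/V$.

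## 3.3. Evaluation of the Error Rate

Fix $k$ and condition on $K(k)$. Say it lies in cluster $i_0$, with the plus sign; the other sign is symmetric. The following three events have probability $1-o(1)$, uniformly in $k$.

1. No neighbor is sent to an output using the plane of $i_0$. The failure probability is $O(T/V)$.
2. No cluster receives more than $R$ neighbors. The failure probability is $O(H(T/H)^{R+1})=O(1/b)$.
3. At most $b^{1-\eta/2}$ pairs of neighbors share a cluster. The expected number of such pairs is $O(T^2/H)=O(b^{1-\eta})$.

Fix a permutation with these properties. The first part of $Wf_k$ is $\sqrt{1-\rho^2}\,y$, where $y=\sum_iw_iu_i$ and the $w_i$ do not depend on the sign vectors. By (3.1), $w_{i_0}=1$, every other $|w_i|$ is at most $\eta$, and

$$\frac1{b'}\sum_iw_i^2\le\frac{M/(Dq)+2b^{1-\eta/2}}{b'}=\frac{1-\epsilon/2+o(1)}{2\ln b}=:\sigma^2.$$

Given $u_i$, the quantity $u_i\cdot y-w_i$ is a weighted sum of independent signs with variance at most $\sigma^2$. Its magnitude exceeds $t$ with probability at most $2e^{-t^2/2\sigma^2}$.

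Take $t=\eta$ for $i_0$, and $t=1-3\eta$ for the other clusters. The total failure probability is at most $o(1)+2Hb^{-1-2\eta}=o(1)$. Outside this event,

$$u_{i_0}\cdot y\ge1-\eta,\qquad|u_i\cdot y|\le1-2\eta\quad(i\ne i_0).$$

The planes contribute at most $\rho^2(1+T)=o(1)$ to any score. The best match therefore has the correct cluster and sign.

By property 1, the component of $Wf_k$ in the plane of $i_0$ is exactly that of $g_{K(k)}$. So $g_{K(k)}$ strictly beats the other outputs with the same cluster and sign.

Thus $P_e$, averaged over the $u_i$, tends to zero. Some fixed choice of the $u_i$ does at least as well. This proves Theorem 1. ∎

# Chapter 4. Capacity for Every Permutation

**Theorem 3:** Suppose every item is retrieved under every permutation. Then, for arbitrary real prototypes,

$$M\le12000\sqrt{ab\max(a,b)}.$$

Conversely, suppose $\max(a,b)\le\min(a,b)^\lambda$ for a fixed $\lambda$, with $a,b$ sufficiently large. Then some unit prototypes meet the requirement with $M\ge c_\lambda\sqrt{ab\max(a,b)}$, where $c_\lambda>0$.

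## 4.1. A Rank Bound That Ignores Large Entries

The next lemma is a variant of the rank bounds for perturbed identity matrices [1]. Its truncation lets us dispense with assumptions on lengths and means.

**Lemma 4:** Let $Y$ be an $n\times n$ matrix of rank at most $r$, with $n>16r$ and all $|Y_{ii}|\ge1$. Then some row satisfies $\sum_{j\ne i}\min(Y_{ij}^2,1)\ge n/(16r)$.

**Proof:** Otherwise all these sums are at most some $s$ with $1\le s<n/(16r)$. Dividing each row by its diagonal entry preserves this bound.

Keep each index independently with probability $1/(4s)$. Let $n'$ be the number kept, and let $U$ be the sum of $\min(Y_{ij}^2,1)$ over ordered pairs of distinct kept indices. Then $E(n'-2U)\ge n/(8s)$. Fix an outcome with $n'-2U\ge n/(8s)$.

Delete one index from each kept pair with $|Y_{ij}|\ge1$. This leaves $n''\ge n'-U\ge\max(U,n/(8s))$ indices. Their submatrix has trace $n''$ and sum of squares at most $2n''$. By (2.2), $r\ge n''/2\ge n/(16s)$, a contradiction. ∎

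## 4.2. Bound on the Number of Items

We may assume $M\ge100\max(a,b)$. Take inputs $k\ne k'$ and outputs $l\ne l'$, and put

$$x_m=f_k\cdot f_m,\qquad y_j=(g_l-g_{l'})\cdot g_j.$$

For a bijection $\kappa$ between the other $n=M-2$ inputs and outputs, let $F(\kappa)=\sum_m x_my_{\kappa(m)}$. Item $k$ must be retrieved both when $(k,k')$ is sent to $(l,l')$ and when it is sent to $(l',l)$. So for all $\kappa,\kappa'$,

$$x_ky_l+x_{k'}y_{l'}+F(\kappa)>0>x_ky_{l'}+x_{k'}y_l+F(\kappa').$$

Consequently

$$\max F-\min F<(x_k-x_{k'})(y_l-y_{l'}).\tag{4.1}$$

Both factors on the right are positive, since $y_l-y_{l'}=|g_l-g_{l'}|^2$.

Let $x^\circ$ and $y^\circ$ be medians of the $n$ remaining entries of $x$ and $y$. Define

$$\hat x_m=\frac{x_m-x^\circ}{x_k-x_{k'}},\qquad\hat y_j=\frac{2(y_j-y^\circ)}{y_l-y_{l'}}.$$

Let $\xi_1\ge\dots\ge\xi_n$ be the values of $\min(|\hat x_m|,1)$ on the remaining entries. Define $\theta_1\ge\dots\ge\theta_n$ likewise from $\hat y$.

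As in [5], the extreme pairings are found by sorting. Write $\hat x_{(i)}$ and $\hat y_{(i)}$ for the remaining entries in decreasing order. The rearrangement inequality turns (4.1) into

$$\sum_{i\le n/2}(\hat x_{(i)}-\hat x_{(n+1-i)})(\hat y_{(i)}-\hat y_{(n+1-i)})<2.$$

Among the $2i-1$ entries of largest magnitude, at least $i$ have a common sign. Since the medians are zero, the two factors are at least $\xi_{2i-1}$ and $\theta_{2i-1}$. Also $\xi_n=0$ if $n$ is odd. Hence

$$\sum_i\xi_i\theta_i<4.\tag{4.2}$$

We now choose the indices. For each $k$, let $k'$ maximize $f_k\cdot f_m$ over $m\ne k$. Then $\hat x_k\ge1$. The resulting $M$ rows $\hat x$ form a matrix of rank at most $a+1$. Lemma 4 supplies a $k$ with

$$\sum_i\xi_i^2\ge\frac M{16(a+1)}-1\ge\frac M{100a}=:s.$$

Next divide the outputs into $\lfloor M/2\rfloor$ disjoint pairs. In each pair $\hat y_l-\hat y_{l'}=2$, so one member has $|\hat y|\ge1$. Restrict the rows $\hat y$ to these members, one from each pair. The resulting square matrix has rank at most $b+1$, and Lemma 4 supplies a pair with

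$$\sum_i\theta_i^2\ge\frac M{100b}=:t.$$

Let $i^*$ be the first index at which the partial sum of the $\xi_i^2$ reaches $s/2$. Define $j^*$ likewise for the $\theta_i^2$ and $t/2$. Suppose $i^*\le j^*$. We have $\sum_{i\le i^*}\xi_i\ge s/2$ and $M\theta_{j^*}^2\ge t/2$, so (4.2) gives

$$4>\frac s2\sqrt{\frac t{2M}}=\frac M{200^{3/2}a\sqrt b}.$$

If $j^*<i^*$, the same argument applies with $a$ and $b$ exchanged. This proves the upper bound.

## 4.3. Prototypes That Attain the Bound

The construction follows the pattern of [5], combining a sparse family with a nearly orthogonal one. Put $n=\min(a,b)$, $n'=\max(a,b)$, $r=\lceil\lambda\rceil+1$ and $M=\lfloor n'\sqrt n/(40r)\rfloor$.

In dimension $n'$, use the vectors $(e_i+e_j)/\sqrt2$ for the edges of a graph with $M$ edges and maximum degree at most $4M/n'$.

In dimension $n$, choose a prime $q\in[n/4,n/2]$. Use $M$ of the vectors $q^{-1/2}(e^{2\pi i\phi(x)/q})_x\in\mathbf C^q=\mathbf R^{2q}$, where $\phi$ has degree at most $r$ and zero constant term. Weil's bound [11] says that the exponential sum of a polynomial of degree $1\le d<q$ has magnitude at most $(d-1)\sqrt q$. The overlaps are therefore at most $\mu=2r/\sqrt n$ in magnitude.

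In (2.1), the terms with $m\ne k$ and $K(m)\ne l$ have total magnitude at most $4M\mu/n'\le1/5$. The correct score is thus at least $4/5$, and every other score is at most $1/2+\mu+1/5$. This completes the proof of Theorem 3. ∎

# Chapter 5. Summary

## 5.1. Contributions

For an $n\times n$ outer-product associator, the best balanced prototypes store $(1+o(1))n^2/(2\ln n)$ items of a random permutation. If every permutation must be retrieved, the best prototypes store $\Theta(n^{3/2})$ items.

## 5.2. Limitations and Future Directions

The constructions use real prototypes and exact inputs, and the margins in Chapter 3 are very small. The upper bounds include sign prototypes after scaling, but we do not know whether sign prototypes attain the constant in Theorem 2. That theorem is not proved for unbalanced prototypes. None of the upper bounds is claimed for other storage rules or detectors.

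# Appendix A. Interference among Balanced Prototypes

This appendix proves Theorem 2. Suppose it fails. Along a subsequence, we then have balanced prototypes with $P_e\to0$ and $M\ge(1+\epsilon)M^*$, for some $\epsilon\in(0,1]$. Put

$$\eta=\epsilon/40,\qquad J=(1-6\eta)\ln b.$$

Constants may depend on $\epsilon$. The symbol $\tilde O$ also hides a fixed power of $\ln b$, so $\tilde O(a^{-1/2})=o(1)$. All estimates are uniform in the indices.

We will pick a wrong output at random and alter the law of $K$ so that this output's score rises by more than the signal. After averaging over the wrong output, the alteration will be undetectable. This will force errors under the original law.

## A.1. The Tilt Function

Define

$$p(u)=\begin{cases}2u+\frac43u^2,&u\ge-1,\\-\frac23,&u<-1,\end{cases}\qquad\psi(u)=up(u),\qquad\Psi(x)=(1+x)\ln(1+x)-x.$$

Then $p\ge-3/4$ and $\psi\ge0$. The function $\zeta(u)=p(u)/u$, with $\zeta(0)=2$, has Lipschitz constant $4/3$. In particular, $|p(u)-2u|\le\frac43u^2$.

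**Lemma 5:** For all real $u$, $\ \Psi(p(u))\le\psi(u)$ and $\psi(u)\ge2u^2+\frac43u^3$.

**Proof:** For $u\ge-1$, put $y=1+p(u)$ and $G(u)=(1+u)(1-1/y)-\ln y$. Then $G(0)=0$ and

$$G'(u)=\frac{16u^3(1+u)}{9y^2}.$$

Thus $yG\ge0$, which is the first inequality. As $u$ decreases below $-1$, its left side stays constant and its right side increases.

The second inequality is an identity for $u\ge-1$. For $u=-t<-1$, the difference of its sides is $\frac23t(t-1)(2t-1)\ge0$. ∎

## A.2. Bounds on the Variance

Put $\alpha_{km}=f_k\cdot(f_m-\bar f)$ and $A_k=\sum_m\alpha_{km}^2$. Each row of $\alpha$ sums to zero, $|\alpha_{km}|\le2$, and $\alpha_{kk}=1+o(1)$. Moreover,

$$S_{kl}=u_{kl}+\sum_m\alpha_{km}\,g_l\cdot g_{K(m)},\tag{A.1}$$

where $u_{kl}=M(f_k\cdot\bar f)(g_l\cdot\bar g)$ does not depend on $K$.

Let $e(k,l)$ be the error probability at $k$ given $K(k)=l$. Choose positive $\omega\to0$ with $\omega^3\ge P_e$, and define

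$$\mathcal K_0=\Big\{k:\frac1M\sum_le(k,l)\le\omega^2\Big\},\qquad\mathcal L(k)=\{l:e(k,l)\le\omega\}.$$

By Markov's inequality, $\mathcal K_0$ has at least $(1-\omega)M$ elements, and so does $\mathcal L(k)$ for each $k\in\mathcal K_0$.

Let $k_0$ maximize $A_k$ on $\mathcal K_0$. Put $A=A_{k_0}$ and $\mathcal L=\mathcal L(k_0)$. Let $g^\circ$ be the mean of the $g_l$ over $\mathcal L$, so $|g^\circ|=o(1)$. For $l,j\in\mathcal L$, put

$$h_l=g_l-g^\circ,\qquad\beta_{lj}=h_l\cdot h_j.$$

The rows of $\beta$ sum to zero, and its diagonal entries are $1+o(1)$.

**Lemma 6:** There is a constant $C$ such that, with $B=CM/A$, every $l\in\mathcal L$ satisfies

$$\sum_{j\in\mathcal L}\beta_{lj}^2\le\sum_{j=1}^M\big(h_l\cdot(g_j-\bar g)\big)^2\le B.\tag{A.2}$$

Furthermore,

$$\frac b{2\ln b}\le A=O(b),\qquad\frac AM=\tilde O(1/a),\qquad B=\tilde O(M/b).\tag{A.3}$$

**Proof:** Applying (2.2) to $\alpha$ on $\mathcal K_0$ gives $A\ge(1-o(1))M/a\ge b/(2\ln b)$.

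Let $l,l'\in\mathcal L$ be distinct. Exchanging the values $K(k_0)$ and $l$ produces a uniform permutation subject to $k_0\mapsto l$. The exchange alters each score by at most $4$. The same holds for $l'$.

With probability at least $1-2\omega$, both modified permutations retrieve item $k_0$. In that case the original scores satisfy $|S_{k_0l}-S_{k_0l'}|\le8$. By (2.5), this score difference must have bounded variance. By (2.4),

$$\sum_j\big((g_l-g_{l'})\cdot(g_j-\bar g)\big)^2\le CM/A.$$

Averaging over $l'\in\mathcal L$ and using convexity gives the second inequality in (A.2). The first holds because the mean minimizes a sum of squared deviations.

Finally, (2.2) applied to $\beta$ gives $B\ge(1-o(1))M/b$. Hence $A=O(b)$, and the rest of (A.3) follows. ∎

Split $\beta=\beta^\flat+\beta^\sharp$ spectrally, with $\beta^\sharp$ carrying the eigenvalues greater than $\Lambda=Mb^{\eta-1}$. Both parts are positive semidefinite, have rank at most $b$, and have entries of magnitude at most $2$. Since $\beta^\flat\beta^\sharp=0$, every row of either part has sum of squares at most $B$, and

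$$\sum_j\beta^\flat_{lj}\beta^\sharp_{lj}=0.\tag{A.4}$$

Also $\operatorname{tr}\beta^\sharp\le MB/\Lambda=\tilde O(Mb^{-\eta})$. The set $\mathcal L_1=\{l\in\mathcal L:\beta^\sharp_{ll}\le b^{-\eta/2}\}$ therefore has $(1-o(1))M$ elements. For $l\in\mathcal L_1$,

$$\beta^\flat_{ll}=1+o(1),\qquad\max_j|\beta^\sharp_{lj}|=O(b^{-\eta/4}).\tag{A.5}$$

## A.3. Choice of an Input and Its Rival Outputs

Call $(k,l)\in\mathcal K_0\times\mathcal L_1$ **vulnerable** if

$$\sum_{j\in\mathcal L}v_{klj}\ge1+4\eta,\qquad\text{where }\ v_{klj}=\frac1{JM}\sum_m\psi(J\alpha_{km}\beta^\flat_{lj}).$$

**Lemma 7:** At least $\eta^2M^2/16$ pairs are vulnerable.

**Proof:** We first compare $\alpha$ with a Gram matrix. Let $f^\circ$ be the mean of the $f_k$ over $\mathcal K_0$. On $\mathcal K_0$ we have $\alpha_{km}=\tilde\alpha_{km}+r_k+d_m$, where

$$\tilde\alpha_{km}=(f_k-f^\circ)\cdot(f_m-f^\circ),\qquad r_k=f_k\cdot(f^\circ-\bar f),\qquad d_m=f^\circ\cdot(f_m-f^\circ).$$

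Here $r_k$ is the mean of $\alpha_{km}$ over $m\in\mathcal K_0$, and $d_m$ is the mean of $\alpha_{km}-r_k$ over $k\in\mathcal K_0$. With sums over $\mathcal K_0$, it follows that

$$r_k^2=O(A/M),\qquad\sum_md_m^2\le A,\qquad\sum_m\tilde\alpha_{km}^2\le4A.$$

Delete the at most $AJ^6=o(M)$ indices with $|d_m|>J^{-3}$, and call the remaining set $\mathcal K$. On $\mathcal K$ we have $|\alpha_{km}-\tilde\alpha_{km}|\le2J^{-3}$.

Let $I\subseteq\mathcal K$ have at least $(1-\eta)M$ elements. Associate to each $k\in I$ the planar point

$$\Big(\sum_{m\in I}\alpha_{km}^2,\ \sum_{m\in I}\alpha_{km}^3\Big).$$

Let $(A^{(2)},A^{(3)})$ be the average of these points. Apply (2.2) to $\alpha$ and (2.3) to $\tilde\alpha$, and use $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$. This gives

$$A^{(2)}\ge(1-2\eta)M/a,\qquad A^{(3)}\ge-15AJ^{-3}.$$

By Carathéodory's theorem, this average is a convex combination of at most three of the points. Record those indices as a *group*, together with their weights and the set $I$. Start with $I=\mathcal K$, delete each group in turn, and continue while $|I|\ge(1-\eta)M$. This produces at least $\eta M/4$ disjoint groups.

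Do the same for $\beta^\flat$ on $\mathcal L_1$. By (2.2), (2.3) and (A.5), the corresponding averages satisfy

$$B^{(2)}\ge(1-2\eta)M/b,\qquad0\le B^{(3)}\le2B.$$

Take one input group and one output group, and average $\sum_jv_{klj}$ with the product weights. Since $\psi\ge0$, we may restrict $m$ and $j$ to the recorded sets. By Lemma 5, the average is at least

$$\frac{2JA^{(2)}B^{(2)}+\frac43J^2A^{(3)}B^{(3)}}M\ge(1-6\eta)(1-2\eta)^2(1+\epsilon)-O(1/J)>1+4\eta.$$

Every such pair of groups thus contains a vulnerable pair. ∎

Fix $k\in\mathcal K_0$ that is vulnerable with at least $\eta^2M/16$ outputs. Discard those outside $\mathcal L(k)$. Among the rest, let $L$ minimize $u_{kl}$. Then discard the outputs with $|\beta_{lL}|>b^{-1/4}$. There are at most $B\sqrt b=o(M)$ of these, including $L$ itself. The remaining set $\mathcal G$ of **rivals** has at least $\eta^2M/20$ elements.

From now on, we condition on $K(k)=L$. The error probability at $k$ is then at most $\omega$. By (A.1),

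$$ES_{kl}=u_{kl}+g_l\cdot g_L+o(1).$$

For $l\in\mathcal L$, let $X_l$ be $\sum_{m\ne k}\alpha_{km}\,h_l\cdot g_{K(m)}$ minus its mean. By (2.4) and (A.2), $EX_l^2=O(1)$. For a rival $l$, the difference $S_{kl}-S_{kL}$ has mean at least $-1-o(1)$ and fluctuation $X_l-X_L$. Therefore

$$\text{if item }k\text{ is retrieved, then }X_l\le X_L+1+o(1)\text{ for all }l\in\mathcal G.\tag{A.6}$$

## A.4. The Tilted Law

Output $j\ne L$ receives the coefficient $\alpha_{k,K^{-1}(j)}$. These coefficients form a uniform arrangement of $(\alpha_{km})_{m\ne k}$.

Reveal the coefficients outside $\mathcal L$ first. Then go through $\mathcal L\setminus\{L\}$ in an independent uniform order $j_1,j_2,\dots$, revealing coefficients $c_1,c_2,\dots$. We alter only the first $T=\lfloor(1-\eta)(|\mathcal L|-1)\rfloor$ of these steps. At least $\eta M/2$ coefficients remain throughout them.

Let $E_t$ denote averaging over $c_t$, given $j_t$ and the past. Put $\Delta=b^{2/3}/M$, so that $\Delta=o(A/M)$ and $B\Delta=\tilde O(b^{-1/3})$. Call step $t$ **regular** if $|E_tc_t|\le\Delta$ and

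$$\Big|E_t\,c_t^2\zeta(\theta c_t)-\frac1M\sum_m\alpha_{km}^2\zeta(\theta\alpha_{km})\Big|\le\Delta\qquad\text{for all }|\theta|\le2J.\tag{A.7}$$

Regularity depends only on the past.

All $T$ steps are regular with probability $1-o(1)$. To see this, write

$$c^2\zeta(\theta c)=2c^2+\int_0^\theta c^3\zeta'(sc)\,ds.$$

Apply (2.6) to the values of $c$, $c^2$ and $c^3\zeta'(sc)$ on the coefficients. Each list has norm $O(\sqrt b)$, and omitting $m=k$ changes its mean by $O(1/M)$. The largest deviation over all $t$ and $\theta$ therefore has expectation $O(J\sqrt b/M)=o(\Delta)$.

For a rival $l$, put

$$y_t=\beta^\flat_{lj_t},\qquad\pi_t=p(Jy_tc_t),\qquad q_t=\chi_t(\pi_t-E_t\pi_t),$$

$$Z_{l,t}=\prod_{i\le t}(1+q_i),\qquad s_{l,t}=\frac1J\sum_{i\le t}\chi_iE_i\psi(Jy_ic_i).$$

The indicator $\chi_t$ equals $1$, and the step is called **active**, until the first time one of the following occurs:

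1. Step $t$ is not regular.
2. $Z_{l,t-1}>b^{1-4\eta}$.
3. $s_{l,t-1}\ge1+\eta$.

From that time on, $\chi_t=0$. At an active step,

$$E_tc_t^2=O(A/M),\qquad|\pi_t|=\tilde O(|y_tc_t|),\qquad|E_t\pi_t|=\tilde O(|y_t|A/M).\tag{A.8}$$

It follows that $-4/5\le q_t\le O(J^2)$. Each increment of $s_{l,t}$ is $\tilde O(A/M)$, so $s_{l,T}\le1+\eta+o(1)$.

Even given the whole order, $Z_{l,t}$ is a positive martingale of mean one. Define a law $Q$ by choosing $l$ uniformly from $\mathcal G$, and then choosing the order and the coefficients with density $Z_{l,T}$. Under $Q$, the order is still uniform and independent of $l$. If $l$ is forgotten, the density is

$$\bar Z=\frac1{|\mathcal G|}\sum_{l\in\mathcal G}Z_{l,T}.$$

**Lemma 8:** $E(\bar Z-1)^2=o(1)$.

**Proof:** Reveal the order one step at a time. Before step $t$, put $w_l=\chi_tZ_{l,t-1}$ for each rival $l$, using that rival's indicator, and put $w_l=0$ elsewhere. Then $E|w|^2\le Mb^{1-4\eta}$.

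Let $\Gamma$ be the matrix with entries $(\beta^\flat_{lj})^2$. It is symmetric and nonnegative, with row sums at most $B\le\Lambda$. So both $\Gamma$ and $\beta^\flat$ have operator norm at most $\Lambda$. For $|c|\le2$,

$$\Big|\sum_lw_l\,p(J\beta^\flat_{lj}c)\Big|\le|c|\Big(2J|(\beta^\flat w)_j|+\tfrac83J^2(\Gamma w)_j\Big).$$

Given the past, $j_t$ and $c_t$ are independent, each uniform on at least $\eta M/2$ remaining entries. Centering can only decrease a second moment. The increment of the averaged martingale therefore has conditional variance

$$\tilde O\Big(\frac1{|\mathcal G|^2}\cdot\frac AM\cdot\frac{\Lambda^2|w|^2}M\Big).$$

Taking expectations and summing over $t\le T$ gives $\tilde O(Ab^{2\eta-2}b^{1-4\eta})=\tilde O(b^{-2\eta})$. ∎

In particular, with $Q$-probability $1-o(1)$, all steps are regular and item $k$ is retrieved.

Let $\Omega$ be the event, depending only on $l$ and the order, that

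$$\max_{t\le T}\Big|\sum_{i\le t}\beta_{lj_i}\Big|+\max_{t\le T}\Big|\sum_{i\le t}\beta^\flat_{lj_i}\beta^\sharp_{lj_i}\Big|\le\sqrt B\ln b,\qquad\sum_{t\le T}v_{klj_t}\ge1+2\eta.\tag{A.9}$$

The first two lists have norm $O(\sqrt B)$. Their totals over $\mathcal L\setminus\{L\}$ are $O(1)$, by the zero row sums of $\beta$ and by (A.4). The third list has nonnegative entries of size $\tilde O(A/M)=o(1)$ and total at least $1+4\eta-o(1)$, so its norm is negligible compared with its total. Relation (2.6) now gives $Q(\Omega)=1-o(1)$.

**Lemma 9:** $Q(s_{l,T}\ge1+\eta)=1-o(1)$.

**Proof:** Fix $l$ and the order. Under $Q$, the increment $\ln(1+q_t)$ has conditional mean $E_t\Psi(q_t)$. At an active step, convexity of $\Psi$ and the bound $|\ln(1+q_t)|\le5|q_t|$ give

$$E_t\Psi(q_t)\le E_t\Psi(\pi_t)+5|E_t\pi_t|\,E_t|q_t|.$$

By (A.8), the last terms sum to $\tilde O(B(A/M)^{3/2})=o(1)$. By Lemma 5, the conditional means therefore sum to at most $Js_{l,T}+o(1)\le(1+\eta+o(1))J$.

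For $-4/5\le x\le O(J^2)$ we have $(1+x)\ln^2(1+x)\le O(\ln J)\Psi(x)$. The conditional variances thus sum to $O(J\ln J)$. By Doob's inequality, with $Q$-probability $1-o(1)$,

$$\max_t\ln Z_{l,t}\le(1+\eta+o(1))J<(1-4\eta)\ln b.$$

So, with $Q$-probability $1-o(1)$, the event $\Omega$ holds and neither of the first two stopping rules applies. If the third rule applies, we are done. Otherwise every step is active, and (A.7) and (A.9) give $s_{l,T}\ge1+2\eta-JB\Delta>1+\eta$. ∎

**Lemma 10:** Given any $l$ and order in $\Omega$, we have $X_l=Y+s_{l,T}+o(1)$, where $Y$ has conditional $Q$-mean zero and conditional second moment $O(1)$.

**Proof:** Decompose $X_l$ into its martingale increments under the original law. The increment at step $t$ is $\xi_t=\gamma_t(c_t-E_tc_t)$, where $\gamma_t$ is $\beta_{lj_t}$ minus the mean of $\beta_{lj_i}$ over all $i>t$.

By (A.9), that mean is $O(\sqrt B\ln b/M)$. Write $\gamma_t=y_t+\rho_t$. Then (A.5) and (A.9) give

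$$\max_t|\rho_t|=O(b^{-\eta/4}),\qquad\sum_t\rho_t^2=O(B),\qquad\max_t\Big|\sum_{i\le t}\rho_iy_i\Big|=\tilde O(\sqrt B).\tag{A.10}$$

Under $Q$, only active steps have nonzero conditional mean. At such a step the mean is

$$E_tq_t\xi_t=\frac1JE_t\psi(Jy_tc_t)+\rho_tE_t(\pi_tc_t)-\gamma_t(E_tc_t)(E_t\pi_t).$$

The first terms sum to $s_{l,T}$. The third terms sum to $\tilde O(B\Delta)=o(1)$. For the second terms, (A.7) at $\theta=0$ gives

$$E_t(\pi_tc_t)=2Jy_tA_k/M+O\big(J|y_t|\Delta+J^2y_t^2A/M\big).$$

The active steps form an initial segment. By (A.10), the second terms therefore sum to $\tilde O(\sqrt BA/M+B\Delta+b^{-\eta/4})=o(1)$.

Let $Y$ be $X_l$ minus the sum of these conditional means. It is a sum of $Q$-martingale increments, and we bound its second moment in three parts.

The part revealed before step $1$ has its original law, so it contributes $O(1)$. The part after step $T$ has its original conditional law, so it contributes $O(AB/M)=O(1)$ by (2.4).

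For the steps in between,

$$E_t(1+q_t)\xi_t^2\le2E_t\xi_t^2+\chi_tE_t|\pi_t|\xi_t^2.$$

Since always $E_tc_t^2\le2A/(\eta M)$, the first terms sum to $O(1)$. For the second terms, use

$$\xi_t^2\le4y_t^2c_t^2+4\rho_t^2c_t^2+2\gamma_t^2(E_tc_t)^2.$$

We have $|\pi_t|y_t^2c_t^2\le4\psi(Jy_tc_t)/J$, so the first summand contributes $O(s_{l,T})=O(1)$. By (A.8) and (A.10), the other two contribute $\tilde O(b^{-\eta/4})$ and $\tilde O(B\Delta^2)$. ∎

## A.5. Proof of the Main Theorem

Lemmas 9 and 10 give

$$E_Q[X_l\mathbf 1_\Omega]\ge1+\eta-o(1),\qquad E_Q[X_l^2\mathbf 1_\Omega]=O(1).$$

Let $\Omega'$ be the part of $\Omega$ on which item $k$ is retrieved. Then $Q(\Omega')=1-o(1)$, and the Cauchy–Schwarz inequality gives

$$E_Q[X_l\mathbf 1_{\Omega'}]\ge1+\eta-o(1).\tag{A.11}$$

The variable $X_L$ does not depend on the rival. Under the original law it has mean zero and bounded second moment. Lemma 8 therefore gives $E_QX_L=o(1)$, and for each fixed $R$ it gives

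$$E_Q\big[|X_L|\mathbf 1_{|X_L|>R}\big]=O(1/R)+o(1).$$

Since the complement of $\Omega'$ has vanishing probability, $E_Q[X_L\mathbf 1_{\Omega'}]=o(1)$. Relation (A.6) now implies

$$E_Q[X_l\mathbf 1_{\Omega'}]\le1+o(1).$$

This contradicts (A.11), and Theorem 2 is proved. ∎
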